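# Rotating Conic Hulls into the Nonnegative Orthant

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the angular diameter of a set of vectors must be to guarantee that the set can be rotated into the nonnegative orthant. In matrix terms, how close to 1 must the entries of a correlation matrix be to force an exact symmetric nonnegative factorization whose inner dimension equals the rank? For sets in $\mathbb{R}^m$ with $m$ sufficiently large, we prove that the critical angle is exactly $\cos^{-1}(1-2/m)$. This is a spherical analog of Gale's theorem on covering by a regular simplex, and we show that it is false for $m=3$. If extra coordinates are allowed, the same angle is critical for every $m\ge2$. For sets of $n$ vectors in arbitrary dimension, the critical angle is $1/(\sqrt{\ln n}+O(1))$, and a simple randomized algorithm attains this bound without extra coordinates. For correlation matrices of order $n$, this relaxes the entrywise bound $1-1/(n-1)$, given by the circular cone criterion, to the asymptotically optimal $1-(1-o(1))/(2\ln n)$.

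## 1 Introduction

A matrix $M$ is *completely positive* if $M=V^TV$ for some entrywise nonnegative $V$, and the least possible number of rows of $V$ is its *cp-rank* (see [Berman and Shaked-Monderer, 2003]). When $M$ is the Gram matrix of a set $P$, such a factorization is an isometric copy of $P$ inside a nonnegative orthant. For this it is necessary that the angular diameter $\phi_P$, the largest angle between two vectors of $P$, is at most $\pi/2$. This condition suffices for four vectors but not for five [Maxfield and Minc, 1962, Gray and Wilson, 1980], and in general deciding complete positivity is NP-hard [Dickinson and Gijben, 2014].

Van Buskirk et al. [2017] approximate conic hulls under a bound on $\phi_P$. In their Section 3.1 they remark that a set with $\phi_P<\pi/2$ can be rotated into the positive orthant. Their theorems do not use this remark, and small perturbations of the classical counterexamples refute it. It does, however, raise a question that appears not to have been studied: *which angle should replace $\pi/2$?*

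The best answer we can extract from the literature comes from the circular cone inscribed in the orthant. So and Xu [2013] show that $P\subset\mathbb{R}^m$ can be rotated into the orthant if it lies within angle $\sin^{-1}(1/\sqrt m)$ of some vector. A recent preprint [arXiv:2612.17993] expresses this criterion through the minimum enclosing angle of the cone. Combined with the spherical Jung theorem [Dekster, 1995], the criterion covers all sets with $\cos\phi_P\ge1-1/(m-1)$. Sets of $m$ equiangular vectors show that it gives no more.

In this work we prove that for all large $m$ the right condition is $\cos\phi_P\ge 1-2/m$. Thus the orthant contains a copy of *every* cone whose angular diameter is at most that of its inscribed circular cone. The Euclidean counterpart is due to Gale [1953]: every set of unit diameter fits in the regular simplex circumscribed about a ball of unit diameter. Our proof borrows Gale's idea of comparing a simplex with its reflection. On the sphere that comparison incurs a loss from curvature, and for $m=3$ the loss makes the statement false. In high dimensions we show that it is outweighed by the fluctuations of a randomly oriented simplex. We do not compute the dimension $m_0$ from which this happens, and the cases $4\le m<m_0$ remain open. When extra coordinates are allowed, a separate short argument settles every dimension.

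We also find the threshold in terms of the number of vectors. Any $n$ vectors with $\phi_P\le1/(\sqrt{\ln n}+4)$ can be rotated into the orthant in expected polynomial time, and only the additive constant $4$ can be improved. The scale $\sqrt{\log n}$, and its origin in Gaussian maxima, are familiar from the related problem of realizing inner products by bounded functions [Kashin and Szarek, 2003, Alon et al., 2006]. Here we obtain the sharp leading constant for the orthant problem, with no increase in dimension.

## 2 Preliminaries

All point sets are nonempty and consist of nonzero vectors in $\mathbb{R}^m$, $m\ge2$. They may be infinite. We write $\phi_P=\sup_{p,p'\in P}\mathsf{angle}(p,p')$, and we let $\mathsf{Conic}(P)$ and $\mathsf{Convex}(P)$ denote the conic and convex hulls. The support function of a bounded set $A$ is $h_A(y)=\sup_{a\in A}\langle a,y\rangle$. Throughout,
$$d=m-1,\qquad \tau=1/\sqrt d,\qquad \phi^*_m=\cos^{-1}(1-2/m)=2\tan^{-1}\tau .$$

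**Definition 2.1.** A set $P\subset\mathbb{R}^m$ is ***embeddable*** if for some $N$ there is a matrix $Q\in\mathbb{R}^{N\times m}$ with $Q^TQ=I$ and $Qp\ge0$ for all $p\in P$. It is ***rotatable*** if one can take $N=m$.

If $P$ is finite and spans $\mathbb{R}^m$, then it is embeddable exactly when its Gram matrix is completely positive, and rotatable exactly when that matrix has cp-rank $m$.

For a unit vector $q$, the *gnomonic projection* $\mathsf{gp}^q(p)=p/\langle p,q\rangle$ maps the ray through $p$ to the hyperplane tangent to the unit sphere at $q$.

**Observation 2.2.** *If $p,p'$ are within angle $\theta<\pi/2$ of $q$, and $\alpha=\mathsf{angle}(p,p')$, then*
$$2\tan(\alpha/2)\le\|\mathsf{gp}^q(p)-\mathsf{gp}^q(p')\|\le\alpha/\cos^2\theta.$$

For the first inequality, a segment of given length in the tangent hyperplane subtends the largest angle when it is centered at $q$. For the second, the differential of $\mathsf{gp}^q$ has norm at most $1/\cos^2\theta$ on the spherical cap of radius $\theta$.

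Let $o=(1,\dots,1)/\sqrt m$, and let $\Pi$ be the orthogonal projection onto $H=o^\perp\cong\mathbb{R}^d$. The projections $b_i=\Pi e_i$ of the standard basis form a regular simplex, and each has length $\beta=\sqrt{d/m}$. For a unit vector $c\ge0$ in $\mathbb{R}^m$, define
$$z=\Pi c=\sum_i c_ib_i,\qquad \kappa=\frac{c+o}{1+\langle c,o\rangle}=o+\frac{z}{1+\langle c,o\rangle},\qquad y_i(c)=b_i-\kappa_iz .$$
Note that $0\le\kappa_i\le c_i+o_i$ and $\|\kappa-o\|\le\|z\|\le1$.

**Lemma 2.3.** *For every orthogonal map $U$ of $H$, the vectors $c_io+Uy_i(c)$, $i\in[m]$, form an orthonormal basis. Every orthonormal basis whose inner products with $o$ are $c_1,\dots,c_m$ has this form. For bounded $A\subset H$, the matrix with these rows maps $\{o-a: a\in A\}$ into the nonnegative orthant if and only if $c_i\ge h_A(Uy_i(c))$ for all $i$.*

*Proof:* Reflecting in $c^\perp$ and then in $(c+o)^\perp$ sends $e_i$ to $e_i-\kappa_i(c+o)+2c_io=c_io+y_i(c)$. This proves the first claim. If two orthonormal bases have the same inner products with $o$, the orthogonal map between them fixes $o$, which proves the second. The third follows by taking inner products. ∎

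In particular, $\|y_i(c)\|^2=1-c_i^2$ and $\sum_i\|y_i(c)\|^2=d$.

## 3 Placing a Cone in the Orthant

We consider the following problem.

**Problem 3.1.** *As a function of the dimension $m$, or of the number of points $n$, find the largest $\phi$ such that every set with $\phi_P\le\phi$ is rotatable (resp. embeddable).*

This section gives the sufficient conditions, and Section 4 shows that they are sharp.

### 3.1 A Simple Randomized Algorithm

A natural attempt is to move the center of $P$ to $o$ and then rotate randomly about $o$. This requires all $m$ facets of the orthant to clear $P$ at once. Algorithm 1 instead tilts the orthant after the random rotation, so that the facets only need to clear $P$ in mean square.

---

**Algorithm 1:** Rotate and Tilt

> **Data:** A set $P$ of $n\ge2$ points in $\mathbb{R}^m$ with $\phi_P\le1/(W+4)$, where $W=\min\{\sqrt m/2,\sqrt{\ln n}\}$.
>
> **Result:** An orthogonal matrix $Q$ with $Qp\ge0$ for all $p\in P$.
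>
> Choose an orthogonal matrix $R$ sending some point of $P$ to the ray through $o$;
>
> $A\leftarrow\{o-\mathsf{gp}^o(Rp):p\in P\}$; $\ \delta\leftarrow1/(W+3)$;
>
> **repeat**
>
> > Draw a uniformly random orthogonal map $U$ of $H$;
> >
> > $s_i\leftarrow(h_A(Ub_i)+\delta o_i)/(1-\delta)$ for $i\in[m]$;
>
> **until** $\|s\|\le1$;
>
> $c\leftarrow s/\|s\|$;
>
> **return** $Q'R$, where $Q'$ has rows $c_io+Uy_i(c)$;

---

**Theorem 3.2.** *Let $P$ be a set of $n\ge2$ points in $\mathbb{R}^m$, and let $W=\min\{\sqrt m/2,\sqrt{\ln n}\}$. If $\phi_P\le1/(W+4)$, then $P$ is rotatable. Algorithm 1 finds a rotation in an expected $O(W)$ rounds, each using $O(nm^2+m^3)$ real arithmetic operations.*

*Proof:* We have $0\in A$. Since $\cos^2\phi/\phi\ge1/\phi-\phi$, Observation 2.2 shows that $A$ has diameter at most $\delta$. Hence $h_A$ is nonnegative and $\delta$-Lipschitz. On termination $c\ge s$, so
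$$h_A(Uy_i(c))\le h_A(Ub_i)+\delta(c_i+o_i)=(1-\delta)s_i+\delta c_i\le c_i .$$
By Lemma 2.3 the output is correct.

Let $\xi$ be a standard Gaussian vector in $H$. From $h_A(\xi)+h_A(-\xi)\le\delta\|\xi\|$ we get $\mathbb{E}h_A(\xi)\le\delta\sqrt m/2$. By Jung's theorem $A$ lies in a ball of radius $\delta/\sqrt2$, so also $\mathbb{E}h_A(\xi)\le(\delta/\sqrt2)\sqrt{2\ln n}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,h_A(\xi)\le\delta^2$. Thus the vector $\eta=(h_A(Ub_i))_{i\in[m]}$ satisfies
$$\mathbb{E}\|\eta\|^2=\mathbb{E}h_A(\xi)^2\le\delta^2(W^2+1),$$
where the equality uses $\sum_i\|b_i\|^2=d=\mathbb{E}\|\xi\|^2$. By Markov's inequality, $\|\eta\|\le\delta(W+1)$ with probability at least $2W/(W+1)^2$. In that event $\|s\|\le\delta(W+2)/(1-\delta)=1$. ∎

### 3.2 The Critical Angle

Since $\phi^*_m\sim2/\sqrt m$, Theorem 3.2 comes within a factor $1-o(1)$ of $\phi_m^*$. We now reach this angle exactly, first with extra coordinates.

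**Theorem 3.3.** *For every $m\ge2$, every $P\subset\mathbb{R}^m$ with $\phi_P\le\phi^*_m$ is embeddable, with $N\le m(m+1)/2$.*

*Proof:* Write $\phi=\phi_m^*\le\pi/2$. Let $K$ be the closure of $\mathsf{Conic}(P)$, and let $K^*=\{u:\langle u,x\rangle\ge0\ \forall x\in K\}$. The inequality $\langle x,x'\rangle\ge\|x\|\|x'\|\cos\phi$ extends from $P$ to $K$ by bilinearity and the triangle inequality. So $K$ has angular diameter at most $\phi$, and $K\subseteq K^*$.

It suffices to show that $I$ lies in the convex cone generated by $\{uu^T:u\in K^*\}$. Carathéodory's theorem then gives $I=\sum_{j=1}^Nu_ju_j^T$ with $N\le m(m+1)/2$, and the $u_j$ are the rows of $Q$. This cone of matrices has a compact base, so it is closed. If it misses $I$, there is a symmetric matrix $A$ with
$$u^TAu\ge0\ \text{ for all }u\in K^*,\qquad \mathrm{tr}\,A<0 .$$
Let $\lambda_{\max}$ and $\lambda_{\min}<0$ be its extreme eigenvalues, and let $e$ be a unit eigenvector for $\lambda_{\min}$. Then $\pm e\notin K^*$.

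Projecting $e$ onto $K$ gives the Moreau decomposition $e=w-u$, with $w\in K$, $u\in K^*$ and $w\perp u$. Both $w$ and $u$ are nonzero, because $\pm e\notin K^*$. Let $E$ be their span, and put
$$u'=\sin\phi\,\frac{w}{\|w\|}-\cos\phi\,\frac{u}{\|u\|}.$$
This vector is at angle $\pi/2-\phi$ from $w$, hence within angle $\pi/2$ of every vector in $K$. So $u'\in K^*$, and $K^*$ contains the sector of $E$ between $u$ and $u'$, whose angle is $\pi-\phi$.

On the other hand, let $e'\in E$ be a unit vector orthogonal to $e$. For $|t|\le\tau=\tan(\phi/2)$,
$$(e+te')^TA(e+te')\le\lambda_{\min}+\lambda_{\max}/d\le(\mathrm{tr}\,A)/d<0 .$$
The lines through the origin in $E$ form a circle of length $\pi$. The quadratic form is nonnegative on a closed arc of length $\pi-\phi$ and negative on a closed arc of length $\phi$. These arcs must meet, a contradiction. ∎

Our main result is that in high dimensions no extra coordinates are needed.

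**Theorem 3.4.** *There is an absolute constant $m_0$ such that for all $m\ge m_0$, every $P\subset\mathbb{R}^m$ with $\phi_P\le\phi^*_m$ is rotatable.*

The proof is in Appendix A. In outline, we project $P$ gnomonically, rescale, and let $\sigma$ be the $L^2$ norm of the odd part of the support function. The odd part helps, because either a random simplex or its reflection gains slack from it. It also hurts, because it forces the orthant to tilt and lets the projected set be wider. We show that, asymptotically and in root mean square, the gain is $2\sigma\sqrt d$ and the loss is at most $(4/\sqrt6)\,\sigma\sqrt d$.

For correlation matrices, that is, positive semidefinite matrices with unit diagonal, the three theorems give the following.

**Corollary 3.5.** *Let $M$ be an $n\times n$ correlation matrix of rank $m\ge2$.*

*(i) If all entries of $M$ are at least $1-2/m$, then $M$ is completely positive. If also $m\ge m_0$, its cp-rank is $m$.*

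*(ii) If all entries of $M$ are at least $\cos\big(1/(\sqrt{\ln n}+4)\big)$, then $M$ is completely positive with cp-rank $m$.*

## 4 Optimality of the Angles

The sharpness of both thresholds follows from one obstruction, which applies even when extra coordinates are allowed.

**Lemma 4.1.** *Let $A\subset\mathbb{R}^d$. If $\mathsf{Convex}(A)$ contains the ball of radius $\rho>1/\sqrt d$ about the origin, then $\{(1,a):a\in A\}$ is not embeddable.*

*Proof:* Let $(t_j,y_j)$ be the rows of an embedding $Q$. Nonnegativity on the ball gives $t_j\ge\rho\|y_j\|$. Since $Q^TQ=I$, we get $1=\sum_jt_j^2\ge\rho^2\sum_j\|y_j\|^2=\rho^2d>1$. ∎

**Theorem 4.2.** *For every $m\ge2$ and $\phi>\phi^*_m$, some finite $P\subset\mathbb{R}^m$ with $\phi_P\le\phi$ is not embeddable.*

*Proof:* Choose $\tau<\rho<\rho'$ with $2\tan^{-1}\rho'\le\phi$. Apply Lemma 4.1 to the vertices of a polytope lying between the balls of radii $\rho$ and $\rho'$. ∎

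**Theorem 4.3.** *As $n\to\infty$, there are non-embeddable sets of $n$ points with $\phi_P\le1/(\sqrt{\ln n}-o(1))$.*

*Proof:* Let $L=\ln n$, $d=\lceil L^3\rceil$ and $t=\sqrt{2L-10\ln L}$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n\in\mathbb{R}^d$. By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$\|\xi_i\|\le2\sqrt d\quad\text{and}\quad\|\xi_i-\xi_j\|\le\sqrt2\,(\sqrt d+3\sqrt L)\quad\text{for all }i,j.$$

For a fixed unit vector $v$ and large $n$, we have $\Pr[\langle\xi_i,v\rangle>t]\ge e^{-t^2/2}/(3t)\ge L^4/n$. So $\max_i\langle\xi_i,v\rangle>t$ except with probability at most $e^{-L^4}$. The sphere has a $(1/d)$-net of size at most $(3d)^d=e^{O(L^3\ln L)}$. Hence, with probability $1-o(1)$, the convex hull of the $\xi_i$ contains the ball of radius $t-2/\sqrt d$ about the origin.

Fix such an outcome and put $a_i=\xi_i/(t\sqrt d-3)$. By Lemma 4.1, the set $P=\{(1,a_i):i\in[n]\}$ is not embeddable. By Observation 2.2,
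$$\frac1{\phi_P}\ge\frac{t\sqrt d-3}{\sqrt2\,(\sqrt d+3\sqrt L)}=\sqrt L-O\!\left(\frac{\ln L}{\sqrt L}\right).\qquad∎$$

Finally, the restriction on $m$ in Theorem 3.4 cannot simply be dropped.

**Theorem 4.4 (Proof in Appendix B).** *Some finite $P\subset\mathbb{R}^3$ with $\phi_P<\phi^*_3$ is not rotatable.*

## A Proof of Theorem 3.4

In this appendix $\phi=\phi_m^*$ and $d$ is large. Constants in $O(\cdot)$ are absolute, and $o(1)$ terms tend to zero with $d$, uniformly in everything else. For a function on the unit sphere $\mathbb{S}$ of $H$, we write $\mathbb{E}$ for its average. The symbols $\nabla_{\mathbb S}$, $\nabla_{\mathbb S}^2$ and $\Delta$ denote the spherical gradient, Hessian and Laplacian, while $\nabla$ and $\nabla^2$ are Euclidean.

### A.1 Normalizing the Cone

Scale $P$ onto the unit sphere. By Zorn's lemma, enlarge it to a maximal subset of angular diameter at most $\phi$. By maximality, $P$ is the set of unit vectors in the closed convex cone
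$$K=\bigcap_{p\in P}\{x:\langle x,p\rangle\ge\|x\|\cos\phi\}.\tag{1}$$

The *Steiner point* of a compact convex set $B\subset H$ is $d\,\mathbb{E}[h_B(v)v]$. It lies in $B$, depends continuously on $B$, commutes with similarities, and is independent of the ambient dimension [Schneider, 2014]. Map each $q\in P$ to the unit vector through the Steiner point of $\mathsf{gp}^q(P)$. This is a continuous self-map of $P$, and $P$ is homeomorphic to a compact convex set. By Brouwer's theorem the map has a fixed point, which after a rotation we take to be $o$. Thus
$$\mathsf{gp}^o(P)=o-\tau B,$$
where $B\subset H$ is compact and convex, with Steiner point $0$.

Let $h=h_B$, and let $f$ and $g$ be its odd and even parts. Then $f$ is orthogonal on $\mathbb S$ to all linear functions. By Observation 2.2, $B$ has diameter at most $2+o(1)$. As $0\in B$, we have $h\ge0$, and both $h$ and $f$ are $3$-Lipschitz.

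**Lemma A.1.** *The function $h$ is $C^1$ away from the origin, and both functions $r\|y\|\pm f(y)$ are convex for some $r=1+o(1)$.*

*Proof:* Consider a cone in (1) whose axis is at angle $\theta\le\phi$ from $o$. It meets $o+H$ in an ellipsoid with semiaxes $\sin\phi\cos\phi/D$ and $\sin\phi/\sqrt D$, where $D=\cos^2\phi-\sin^2\theta$. Both lengths are $(2+o(1))\tau$. Hence $B$ is an intersection of ellipsoids whose radii of curvature are at most $2r$, for some $r=1+o(1)$.

By Blaschke's rolling theorem [Schneider, 2014], each such ellipsoid is an intersection of balls of radius $2r$, and therefore so is $B$. A nonempty intersection of congruent balls is a Minkowski summand of such a ball [Maehara, 1984]. In other words, $2r\|y\|-h(y)$ is convex.

Two convex functions with a differentiable sum are both differentiable, hence $C^1$. This proves the first claim. For the second,
$$r\|y\|\pm f(y)=\tfrac12h(\pm y)+\tfrac12\big(2r\|y\|-h(\mp y)\big).\qquad∎$$

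Averaging $f$ over rotations near the identity, with a smooth weight, gives smooth functions converging to $f$ in $C^1(\mathbb S)$. They remain odd, $3$-Lipschitz and orthogonal to linear functions, and they inherit the convexity in Lemma A.1. Their Euclidean Hessians therefore have operator norm at most $r$ on $\mathbb S$. In particular, $\nabla f$ is $O(1)$-Lipschitz on $\mathbb S$. Define on $\mathbb S$
$$\psi=\|\nabla f\|^2+f^2\le18,\qquad F=f+\frac{\psi}{2d}.$$

**Lemma A.2.** *On $\mathbb S$ we have $h\le1+F$.*

*Proof:* Fix $v\in\mathbb S$. Let $a=\nabla h(v)$ and $a'=\nabla h(-v)$, which are points of $B$. Then $(a+a')/2=\nabla f(v)$ and $\langle a-a',v\rangle=2g(v)$. The corresponding points of $K$ are $\mu\mp w$, where
$$\mu=o-\tau\nabla f(v),\qquad w=\tau(a-a')/2 .$$
Let $w_\perp$ be the component of $w$ orthogonal to $\mu$, and let $s=\|w_\perp\|/\|\mu\|$. The angle between $\mu-w$ and $\mu+w$ is at most $\phi<\pi/2$. So $\|w\|<\|\mu\|$, and taking the tangent of this angle gives
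$$\frac{2\tau}{1-\tau^2}=\tan\phi\ge\frac{2\|\mu\|\|w_\perp\|}{\|\mu\|^2-\|w\|^2}\ge\frac{2s}{1-s^2}.$$
Thus $s\le\tau$. Since $\langle\nabla f(v),v\rangle=f(v)$, the vector $u=v+\tau f(v)o$ is orthogonal to $\mu$. Therefore $\tau g(v)=\langle w,u\rangle\le\tau\|\mu\|\|u\|$, and
$$g(v)\le\frac{\|\mu\|^2+\|u\|^2}{2}=1+\frac{\psi(v)}{2d}.\qquad∎$$

### A.2 Moment Estimates

Let $\sigma^2=\mathbb{E}f^2$.

**Lemma A.3.** *The following bounds hold.*

*(i) $\sigma\le r/\sqrt{6d}$ and $\mathbb{E}\psi\le(\sqrt{3/2}+o(1))\,\sigma\sqrt d$.*

*(ii) $\mathbb{E}f^4=O(\sigma^2/d)$ and $\mathbb{E}\psi^2=O(d\sigma^2)$.*

*Proof:* By the approximation above, we may assume that $f$ is smooth. Put $\Gamma=\|\nabla_{\mathbb S}f\|^2\le9$, so that $\psi=\Gamma+2f^2$. Bochner's formula on $\mathbb S$ reads
$$\mathrm{div}\big(\Delta f\,\nabla_{\mathbb S}f-\nabla_{\mathbb S}^2f\,\nabla_{\mathbb S}f\big)=(\Delta f)^2-\|\nabla^2_{\mathbb S}f\|_{\rm HS}^2-(d-2)\Gamma.\tag{2}$$

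(i) Expand $f=\sum_{\ell\ge3}f_\ell$ in spherical harmonics. The eigenvalues of $-\Delta$ that occur are $\lambda_\ell=\ell(\ell+d-2)\ge3d$. On the tangent space, $\nabla^2f=\nabla_{\mathbb S}^2f+fI$, and this has operator norm at most $r$. Integrating (2) gives
$$dr^2\ge\mathbb{E}\|\nabla_{\mathbb S}^2f+fI\|_{\rm HS}^2=\sum_\ell(\lambda_\ell^2-d\lambda_\ell+d-1)\,\mathbb{E}f_\ell^2\ge\tfrac23\,\mathbb{E}(\Delta f)^2 .$$
So $\|\Delta f\|_{L^2}\le r\sqrt{3d/2}$. Both claims now follow from $3d\sigma\le\|\Delta f\|_{L^2}$ and $\mathbb{E}\Gamma=-\mathbb{E}[f\Delta f]\le\sigma\|\Delta f\|_{L^2}$.

(ii) The Poincaré inequality applied to $f^2$ gives $\mathbb{E}f^4\le\sigma^4+36\sigma^2/(d-1)=O(\sigma^2/d)$.

Next, $\nabla^2_{\mathbb S}f$ has operator norm $O(1)$. Hence $|\Delta f|$ and $\|\nabla_{\mathbb S}^2f\|_{\rm HS}^2$ are $O(d)$, and $\|\nabla_{\mathbb S}\Gamma\|=O(\sqrt\Gamma)$. Multiplying (2) by $\Gamma^2$ and integrating by parts,
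$$\begin{aligned}\mathbb{E}[\Gamma^2(\Delta f)^2]&=\mathbb{E}\big[\Gamma^2\big(\|\nabla_{\mathbb S}^2f\|_{\rm HS}^2+(d-2)\Gamma\big)\big]-2\,\mathbb{E}\big[\Gamma\langle\nabla_{\mathbb S}\Gamma,\ \Delta f\,\nabla_{\mathbb S}f-\nabla_{\mathbb S}^2f\,\nabla_{\mathbb S}f\rangle\big]\\&\le O(d)\,\mathbb{E}\Gamma^2 .\end{aligned}$$
A second integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb{E}\Gamma^2=-\mathbb{E}[f\,\Gamma\Delta f]-\mathbb{E}[f\langle\nabla_{\mathbb S}\Gamma,\nabla_{\mathbb S}f\rangle]\le O(\sigma\sqrt d)\,(\mathbb{E}\Gamma^2)^{1/2}.$$
Thus $\mathbb{E}\Gamma^2=O(d\sigma^2)$, and the same bound follows for $\psi=\Gamma+2f^2$. ∎

### A.3 A Random Simplex

Let $U$ be a uniformly random orthogonal map of $H$, and put $v_i=Ub_i/\beta\in\mathbb S$. Then $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. Define on $\mathbb S$ the functions
$$\nu=(f^2+\psi/d)^{1/2},\qquad J(v)=\nabla f(v)+f(v)v .$$
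Both are even, of size $O(1)$, and $O(1)$-Lipschitz. (For $\nu$, note that it is the norm of the vector $(f,\tau f,\tau\nabla f)$.) We use four functions of $U$:
$$X=\sum_if(v_i),\quad L=\sum_i\nu(v_i)^2,\quad Z=\Big(\sum_i\Big[f(v_i)^2+\frac{\psi(v_i)^2}{d^2}\Big]\Big)^{1/2},\quad Y=\Big\|\frac1m\sum_iJ(v_i)\Big\|.$$
Note that $Z^2\le L$. Replacing $U$ by $-U$ negates $X$ and preserves $L$, $Z$ and $Y$.

**Lemma A.4.** *With norms taken over the random choice of $U$,*
$$\|X\|_{L^2}=(1+o(1))\,\sigma\sqrt d,\qquad\|L\|_{L^2}\le\big(4/\sqrt6+o(1)\big)\,\sigma\sqrt d,\qquad\|ZY\|_{L^2}\le o(1)\,\sigma\sqrt d .$$

*Proof:* Let $C_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathbb S$, normalized by $C_\ell(1)=1$. For a function $w=\sum_\ell w_\ell$ on $\mathbb S$, the Funk–Hecke formula gives
$$\mathrm{Var}\sum_iw(v_i)=m\sum_{\ell\ge1}\big(1+d\,C_\ell(-1/d)\big)\,\mathbb{E}w_\ell^2.\tag{3}$$
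Laplace's formula states that $C_\ell(t)=\mathbb{E}\big(t+\mathrm{i}\,\zeta\sqrt{1-t^2}\big)^\ell$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$ (see [Groemer, 1996] for both formulas). The base of this power has modulus at most $\min\{1,\sqrt{t^2+\zeta^2}\}$. Hence $C_2(-1/d)=O(1/d)$, and $C_\ell(-1/d)=O(d^{-3/2})$ uniformly for $\ell\ge3$. Also $C_1(-1/d)=-1/d$. So the multipliers in (3) are all $O(1)$, and they are $1+o(1)$ for $\ell\ge3$. Taking $w=f$ proves the first claim.

By Lemma A.3(i),
$$\mathbb{E}L=m\sigma^2+\frac md\,\mathbb{E}\psi\le\Big(\frac1{\sqrt6}+\sqrt{\frac32}+o(1)\Big)\sigma\sqrt d=\Big(\frac4{\sqrt6}+o(1)\Big)\sigma\sqrt d .$$
By (3) and Lemma A.3(ii), $\mathrm{Var}\,L\le O(d)\,\mathbb{E}[f^4+\psi^2/d^2]=O(\sigma^2)$. This proves the second claim.

For the third, the divergence theorem gives $\mathbb{E}\nabla f=d\,\mathbb{E}[f(v)v]=0$, so $\mathbb{E}J=0$. Let $i,j,k$ be distinct. Given $v_i$ and $v_j$, the vector $v_k$ has a component of length $O(1/d)$ in their span, and its orthogonal component has a uniformly random direction. We can therefore couple $v_k$ to a uniform $v\in\mathbb S$ with $\mathbb{E}\|v_k-v\|=O(d^{-1/2})$, by giving the two orthogonal components the same direction. As $J$ is Lipschitz,
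$$\|\mathbb{E}[J(v_k)\mid v_i,v_j]\|=O(d^{-1/2}).$$
Now expand $Y^2=m^{-2}\sum_{j,k}\langle J(v_j),J(v_k)\rangle$. For fixed $i$, only $O(m)$ terms have $i,j,k$ not all distinct. Hence $\mathbb{E}[Y^2\mid v_i]=O(d^{-1/2})$, uniformly in $v_i$. Conditioning the $i$th summand of $Z^2$ on $v_i$ gives
$$\mathbb{E}[Z^2Y^2]\le O(d^{-1/2})\,\mathbb{E}Z^2 .$$
Finally, $\mathbb{E}Z^2=O(d\sigma^2)$ by Lemma A.3(ii). ∎

### A.4 Tilting the Orthant

Extend $F$ and $\nu$ to positively $1$-homogeneous functions on $H$. The extensions are $O(1)$-Lipschitz. Put
$$\hat h(y)=\|y\|+F(y),\qquad G(y)=\|y\|f(y).$$
By Lemma A.2, $\hat h\ge h\ge0$. The gradient of $G$ is the $1$-homogeneous extension of $J$, so it is also $O(1)$-Lipschitz. On $\mathbb S$ we have
$$\hat h^2-1=2f+\nu^2+f\psi/d+\psi^2/(4d^2),$$
and the last two terms are $O(\nu^2/\sqrt d)$. Thus for all $y\in H$,
$$\hat h(y)^2-\|y\|^2\le2G(y)+(1+o(1))\,\nu(y)^2.\tag{4}$$

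**Lemma A.5.** *If $P$ is not rotatable, then $\sigma>0$, and for every $U$,*
$$2|X|\le(1+o(1))L+O(ZY).$$

*Proof:* Fix $U$. For a unit vector $c\ge0$, let $T(c)$ be the nonnegative vector with entries $T_i(c)=\tau\hat h(Uy_i(c))$. Since $P$ is not rotatable, Lemma 2.3 shows that for every $c$ there is an $i$ with $T_i(c)>c_i$. In particular $T(c)\ne0$. Brouwer's theorem, applied to $c\mapsto T(c)/\|T(c)\|$, gives a vector $c$ with $T(c)=\Lambda c$, and necessarily $\Lambda>1$.

For this $c$, write $y_i=Uy_i(c)=\beta v_i-\kappa_iUz$. Then $\sum_i\hat h(y_i)^2=d\Lambda^2>d=\sum_i\|y_i\|^2$, so (4) gives
$$0<2\sum_iG(y_i)+(1+o(1))\sum_i\nu(y_i)^2.\tag{5}$$
If $\sigma=0$, then $G$ and $\nu$ vanish identically, so (5) forces $\sigma>0$.

We first bound the tilt $z$. As $\hat h$ is Lipschitz and $\tau\beta=1/\sqrt m$,
$$\Lambda c_i=\frac{1+F(v_i)}{\sqrt m}+O(\tau\kappa_i\|z\|).$$
Apply $\Pi$, which removes the constant term, and use $\|\kappa\|\le2$ and $\sum_iF(v_i)^2\le2Z^2$. This gives $\|z\|\le\sqrt{2/m}\,Z+O(\tau\|z\|)$, and hence
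$$\|z\|=O(Z/\sqrt d).\tag{6}$$

We now estimate the two sums in (5). By the triangle inequality in $\mathbb{R}^m$, together with (6) and $Z^2\le L$,
$$\Big(\sum_i\nu(y_i)^2\Big)^{1/2}\le\sqrt L+O(\|z\|)\le(1+o(1))\sqrt L .$$
By Taylor's theorem,
$$\sum_iG(y_i)=\beta^2X-\beta\Big\langle\sum_i\kappa_iJ(v_i),\,Uz\Big\rangle+O(\|z\|^2).$$
Since $\|\kappa-o\|\le\|z\|$, we have $\|\sum_i\kappa_iJ(v_i)\|\le\sqrt m\,Y+O(\sqrt m\,\|z\|)$. With (6) this yields
$$\sum_iG(y_i)\le\beta^2X+O(ZY)+O(L/\sqrt d).$$

Substituting both estimates into (5) gives $-2X\le(1+o(1))L+O(ZY)$. The same inequality for $-U$ bounds $2X$. ∎

*Proof of Theorem 3.4:* Suppose that $P$ is not rotatable. Take $L^2$ norms over $U$ in Lemma A.5, apply Lemma A.4, and divide by $\sigma\sqrt d>0$. The result is $2\le4/\sqrt6+o(1)$. As $4/\sqrt6<1.64$, this is impossible once $d$ exceeds an absolute constant. ∎

## B Proof of Theorem 4.4

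In the plane, the multiplier in (3) vanishes for $\ell=5$, so this harmonic produces no gain. The corresponding convex bodies are classical *rotors* of the equilateral triangle [Groemer, 1996]. We show that they still incur a loss.

*Proof:* Here $\tau=1/\sqrt2$ and $\beta^2=2/3$. Identify $H$ with $\mathbb{C}$. For small $\varepsilon>0$, let $B$ be the convex body with support function
$$h(y)=|y|\big(1+\varepsilon\cos(5\arg y)\big).$$
It has constant width $2$, and hence diameter $2$. By Observation 2.2, the set $o-\tau B$ has angular diameter at most $\phi_3^*$.

Suppose that this set is rotatable. As $0\in B$, the rows of the rotation have nonnegative inner products with $o$. By Lemma 2.3 there are $c$ and $U$ such that the vectors $y_i=Uy_i(c)$ satisfy
$$2c_i^2\ge h(y_i)^2=(1-c_i^2)\big(1+\varepsilon\cos(5\arg y_i)\big)^2.\tag{7}$$
Thus $c_i\ge1/\sqrt3-O(\varepsilon)$. As $\|c\|=1$, it follows that $c=o+O(\varepsilon)$, $z=O(\varepsilon)$ and $\kappa=o+O(\varepsilon)$.

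Write $Ub_i=\beta\omega_i$. The unit complex numbers $\omega_i$ form an equilateral triangle. So they have a common sixth power $\chi$, and $\sum_i\omega_i^k=0$ unless $3\mid k$. The numbers $p_i=\mathrm{Re}\,\omega_i^5$ therefore satisfy
$$\sum_ip_i=0,\qquad\sum_ip_i^2=\tfrac32,\qquad\sum_ip_i\omega_i=\tfrac32\chi .$$
Let $G(y)=|y|^2\cos(5\arg y)$. For $|\omega|=1$ we have $\nabla G(\beta\omega)=\beta(\tfrac72\omega^{-4}-\tfrac32\omega^6)$, so $\sum_i\nabla G(\beta\omega_i)=-\tfrac92\beta\chi$. Expanding at the points $\beta\omega_i$,
$$\begin{aligned}\sum_ih(y_i)^2&=2+2\varepsilon\sum_iG(y_i)+\varepsilon^2+O(\varepsilon^3)\\&=2+3\sqrt3\,\beta\varepsilon\,\langle\chi,Uz\rangle+\varepsilon^2+O(\varepsilon^3).\end{aligned}\tag{8}$$

In particular, this sum is $2+O(\varepsilon^2)$. The left sides of (7) sum to $2$, so each inequality in (7) has slack $O(\varepsilon^2)$. Solving for $c_i$ gives
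$$c_i=\frac1{\sqrt3}+\frac{2\varepsilon p_i}{3\sqrt3}+O(\varepsilon^2),\qquad Uz=\beta\sum_ic_i\omega_i=\frac{\beta\varepsilon}{\sqrt3}\,\chi+O(\varepsilon^2).$$
Now (8) becomes $\sum_ih(y_i)^2=2+3\varepsilon^2+O(\varepsilon^3)$, uniformly in $U$. For small $\varepsilon$ this exceeds $2$, contradicting (7).

So $o-\tau B$ is not rotatable. By compactness of the orthogonal group, neither is $o-\tau B_0$ for some finite $B_0\subset B$. By compactness again, neither is $P=o-\tau'B_0$ for $\tau'$ slightly below $\tau$. By Observation 2.2, this set has $\phi_P\le2\tan^{-1}\tau'<\phi_3^*$. ∎
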